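\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sopt}{\sigma^2_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal variance proxies at every scale\\ for linear permutation statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of a weighted sum of a randomly permuted population is an explicit multiple of the variance of one draw. We prove that the same multiple bounds the whole variance proxy profile, that is, the best quadratic bound on the cumulant-generating function over each symmetric interval, the interval being rescaled by the range of the weights. This holds for every population size, every real population and all real weights, and a single draw gives equality. Hence any even bound on the cumulant-generating function of one draw whose ratio to $\lambda^2$ is non-decreasing in $|\lambda|$ passes to all linear permutation statistics, with no loss in the variance. We deduce Bennett's inequality, and Bernstein's inequality under moment conditions, with the exact variance. We also show that strict sub-Gaussianity is inherited, which covers Spearman's rank correlation. The analogous statement for populations in the plane is false.
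\end{abstract}

\section{Introduction}

Most exponential inequalities for independent sums are proved in two steps. One bounds the cumulant-generating function of a single variable, and one adds up the bounds \citep{BLM}. The first step is where optimal constants are sought, and the second loses nothing. In survey sampling, permutation tests and rank statistics, the variables are drawn without replacement and the second step is no longer available. This paper provides a substitute for it. We write $M_Z(\lambda)=\ln\E[e^{\lambda(Z-\E Z)}]$.

\begin{definition}[Variance proxy profile]
For a bounded random variable $Z$ and $\Lambda\in(0,\infty]$, let
\[
\sigma^2_\Lambda(Z)=\sup_{0<|\lambda|\le\Lambda}\frac{2M_Z(\lambda)}{\lambda^2}.
\]
The non-decreasing function $\Lambda\mapsto\sigma^2_\Lambda(Z)$ is the \emph{variance proxy profile} of $Z$. It starts from $\Var[Z]$ and ends at the \emph{optimal variance proxy} $\sopt(Z)=\sigma^2_\infty(Z)$. The variable is \emph{strictly sub-Gaussian} if its profile is constant.
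\end{definition}

The optimal variance proxy is known for the Bernoulli distribution \citep{KS,BK}, where it equals
\begin{equation}\label{eq:KS}
\mathrm{KS}(p)=\frac{1-2p}{2\ln((1-p)/p)},\qquad \mathrm{KS}(1/2)=\frac14,
\end{equation}
and for the Beta and other bounded distributions \citep{MA,AMN}. \citet{AMA} treated equally spaced 3-mass distributions and the discrete uniform distribution. Finite values of $\Lambda$ describe sub-exponential and sub-Poisson behavior; see \citet{KC} for the Bernoulli case.

Such discrete laws describe one draw $Y$ from a finite population $a=(a_1,\dots,a_N)\in\R^N$. Let $\pi$ be a uniform random permutation and $w\in\R^N$ a vector of weights with mean $\bar w$. The \emph{linear permutation statistic} $S_w=\sum_i w_i\,a_{\pi(i)}$ satisfies
\begin{equation}\label{eq:var}
\Var[S_w]=Q(w)\Var[Y],\qquad Q(w):=\frac{N}{N-1}\sum_{i=1}^N(w_i-\bar w)^2 .
\end{equation}
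We ask whether this formula extends from the variance to the cumulant-generating function.

For the sum of $n$ draws, \citet{H63} showed that the bounds for independent sampling remain valid. \citet{Serfling} and \citet{BM} added finite population corrections. \citet{GW} state the conjecture that Serfling's bound holds with the factor in \eqref{eq:var}, and prove Bennett's inequality with this factor for the hypergeometric law. For signed weights, the bounds for independent sampling can fail. \citet{Barber} recovered Hoeffding's and Bernstein's inequalities for bounded populations up to corrections of order $\ln N/N$, and \citet{LK} sharpened the first of these. The bounds of \citet{GI} and \citet{Pol} apply to general arrays and involve the largest entry, with large numerical constants. The closest result that uses the law of $Y$ itself follows from the permanent inequality of \citet{BC}. It reads $M_{S_w}(\lambda)\le p_N^{-1}\sum_i M_Y(p_N\lambda w_i)$ with $p_N=N\ln N/\ln N!$, and so inflates the variance by about $1+1/\ln N$.

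\paragraph{Contributions and outline.}
In Section~\ref{sec:main} we show that \eqref{eq:var} extends, as a sharp inequality, to the entire profile, for all $N\ge2$ and all real populations and weights (Theorem~\ref{thm:main}). In Section~\ref{sec:conc} we turn this into a transfer principle for even bounds that are superquadratic in the sense of Theorem~\ref{thm:transfer}. We deduce Bennett and Bernstein inequalities with the exact variance, and answer two questions of \citet{Barber}. In Section~\ref{sec:opt} we take $\Lambda=\infty$. The constants of \citet{AMA} then turn out to be optimal for the whole class of permutation statistics built on their distributions. Section~\ref{sec:disc} gives a counterexample for vector-valued populations. Proofs are in the appendices.

\section{Characterization of the worst-case profile}\label{sec:main}

Throughout, $N\ge2$, the vectors $a,w\in\R^N$ are non-constant, and $Y=a_{\pi(1)}$. We denote the range of the weights by $\ell(w)=\max_iw_i-\min_iw_i$.

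\begin{theorem}[A single draw is the worst case at every scale]\label{thm:main}
For every $\Lambda\in(0,\infty]$,
\[
\sigma^2_\Lambda(S_w)\le Q(w)\,\sigma^2_{\ell(w)\Lambda}(Y).
\]
Equality holds for every $\Lambda$ when $w$ has exactly one non-zero entry.
\end{theorem}

\begin{remark}
By \eqref{eq:var}, both sides have the same limit as $\Lambda\to0$. So the factor $Q(w)$ cannot be lowered, uniformly in $\Lambda$, for any given $a$ and $w$. The law of $S_w$ is symmetric in $a$ and $w$, so the theorem can also be applied with their roles exchanged.
\end{remark}

The theorem follows from two propositions. The first says that a worst counterexample would have to be an unweighted sample sum.

\begin{proposition}[Reduction to two weight values]\label{prop:reduction}
Let $\Lambda<\infty$, and suppose that
\[
\sup\Big\{\frac{2M_{S_b}(1)}{Q(b)}\;:\;b\in\R^N,\ 0<\ell(b)\le\Lambda\Big\}>\sigma^2_\Lambda(Y).
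\]
Then the supremum is attained at a vector $b$ whose entries take exactly two values.
\end{proposition}

The second compares a sample sum with one rescaled draw. The scale $y$ is the one that matches third cumulants.

\begin{proposition}[Case of two weight values]\label{prop:two}
Let $N\ge3$, $1\le n\le N-1$, $S=a_{\pi(1)}+\dots+a_{\pi(n)}$ and $y=\frac{N-2n}{N-2}\in[-1,1]$. Then for all $\lambda\in\R$,
\[
M_S(\lambda)\le\frac{n(N-n)}{N-1}\,\frac{M_Y(y\lambda)}{y^2},
\]
where the last quotient means $\lambda^2\Var[Y]/2$ when $y=0$.
\end{proposition}

\begin{remark}
In dimension one, \citet{MA} and \citet{AMA} find the optimal variance proxy at a point where $M_Y$ touches a parabola. We use the same tangency in $\R^N$. We then replace one weight by the mean of the others, and relate the result to $M_Y$ through the deterministic identity $\sum_je^{ta_{\pi(j)}}=N\E[e^{tY}]$. Distinct weights are handled by the convexity of $x\mapsto\cosh\sqrt x$, a counterpart of the concavity of its logarithm used by \citet{JJ}. Most of the work concerns equal weights.
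\end{remark}

\section{Application to concentration inequalities}\label{sec:conc}

\subsection{Finite populations}

The next theorem says that $S_w/\ell(w)$ may be treated as a sum of $n_w:=Q(w)/\ell(w)^2$ independent draws. For the sum of a sample of size $n$, this effective sample size is $n(N-n)/(N-1)$.

\begin{theorem}[Transfer principle]\label{thm:transfer}
Let $\psi:[0,\infty)\to[0,\infty]$ be such that $\psi(\lambda)/\lambda^2$ is non-decreasing on $(0,\infty)$. If $M_Y(\lambda)\le\psi(|\lambda|)$ for all $\lambda\in\R$, then
\[
M_{S_w}(\lambda)\le n_w\,\psi\big(\ell(w)|\lambda|\big)\qquad\text{for all }\lambda\in\R.
\]
\end{theorem}

\begin{corollary}[Bennett and Bernstein inequalities with the exact variance]\label{cor:BB}
Let $v=\Var[S_w]$, $\ell=\ell(w)$ and $x>0$.
\begin{enumerate}
\item[(i)] If $|Y-\E Y|\le c$, then with $h(u)=(1+u)\ln(1+u)-u$,
\[
\P(S_w-\E S_w\ge x)\le\exp\Big(-\frac{v}{c^2\ell^2}\,h\Big(\frac{c\ell x}{v}\Big)\Big)\le\exp\Big(-\frac{x^2}{2(v+c\ell x/3)}\Big).
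\]
\item[(ii)] If $\E|Y-\E Y|^q\le\frac{q!}{2}\Var[Y]\,c^{q-2}$ for all integers $q\ge3$, then
\[
\P\big(S_w-\E S_w\ge\sqrt{2vx}+c\ell x\big)\le e^{-x}.
\]
\end{enumerate}
\end{corollary}

For these statistics, the bound of \citet{GI} has a prefactor $2$, and $8c\|w\|_\infty$ in place of $c\ell/3\le\frac23c\|w\|_\infty$. The constant $c$ in (ii) may stay bounded while the range of the population grows with $N$.

\subsection{Exchangeable variables}

\begin{corollary}[Weighted sums of bounded exchangeable variables]\label{cor:exch}
Let $\xi_1,\dots,\xi_N\in[-1,1]$ be exchangeable, with empirical mean $\bar\xi$ and empirical variance $\hat v=\frac1N\sum_i(\xi_i-\bar\xi)^2$. Let $S=\sum_iw_i(\xi_i-\bar\xi)$.
\begin{enumerate}
\item[(i)] We have $\sopt(S)\le\theta_NQ(w)$, where $\theta_N=1$ for even $N$ and $\theta_N=2/\big(N\ln\frac{N+1}{N-1}\big)$ for odd $N$. No smaller constant works for all $w$ and $\xi$.
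\item[(ii)] For $|\lambda|<3/(2\ell(w))$,
\[
\E\exp\Big(\lambda S-\frac{Q(w)\,\hat v\,\lambda^2}{2(1-2\ell(w)|\lambda|/3)}\Big)\le1 .
\]
\end{enumerate}
\end{corollary}

\citet[Section 5]{Barber} asks whether the inflation of Hoeffding's bound is unavoidable, and whether that of Bernstein's bound can be removed for non-negative weights. Part (i) gives the optimal inflation factor, $\theta_NN/(N-1)$. Part (ii) answers the second question positively, since $Q(w)\le\|w\|_2^2$ and $\ell(w)\le\|w\|_\infty$ when $w\ge0$. With weights in $\{0,1\}$, part (i) gives the conjectured inequality (1.4) of \citet{GW}.

\section{Optimal variance proxy for 3-mass and uniform populations}\label{sec:opt}

\begin{theorem}[Optimal variance proxy of a permuted population]\label{thm:opt}
For every non-constant real population,
\[
\max_{w}\frac{\sopt(S_w)}{Q(w)}=\sopt(Y).
\]
In particular, all the statistics $S_w$ are strictly sub-Gaussian if and only if $Y$ is.
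\end{theorem}

\begin{corollary}[Closed-form expressions]\label{cor:examples}\leavevmode
\begin{enumerate}
\item[(i)] Let the population take the values $-1,1,0$ in positive proportions $p_1,p_2,p_3$. If $p_1=p_2$, all the $S_w$ are strictly sub-Gaussian if and only if $p_1\ge\frac16$. If $p_1\ne p_2$ and $p_3\le4\sqrt{p_1p_2}$, the maximum in Theorem~\ref{thm:opt} equals $2(p_2-p_1)/\ln(p_2/p_1)$.
\item[(ii)] Every rank statistic $\sum_iw_i\pi(i)$ is strictly sub-Gaussian. In particular, Spearman's correlation $\rho$ between two independent uniform rankings of $N\ge2$ items satisfies $\P(\rho\ge x)\le e^{-(N-1)x^2/2}$ for $x\ge0$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} reduces a question about $N!$ points in $\R^N$ to a question about $N$ points on the line. One limitation is that its window $[-\ell(w)\Lambda,\ell(w)\Lambda]$ is symmetric. Except for sample sums (Proposition~\ref{prop:two}), we do not transfer bounds that treat the two tails of $Y$ differently.

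The restriction to real populations cannot be lifted, although \eqref{eq:var} has a vector form. Let $N=3$ and $a_j=\mathbf e_j-\frac13\mathbf 1$, the vertices of a triangle in the plane $\mathbf 1^\perp\subset\R^3$. By Theorem~\ref{thm:opt} for the population $(1,0,0)$, the variable $\langle b,a_{\pi(1)}\rangle$ has variance proxy $\frac32\mathrm{KS}(\frac13)\|b\|^2=\|b\|^2/(4\ln2)$ for $b\in\mathbf 1^\perp$. A vector form of that theorem would give
\[
\ln\E\exp\sum_{i=1}^3\langle b_i,a_{\pi(i)}\rangle\le\frac32\cdot\frac1{8\ln2}\sum_{i=1}^3\|b_i-\bar b\|^2 .
\]
For $b_1=(\ln4)a_1$, $b_2=(\ln4)a_2$ and $b_3=0$, this reads $\ln\frac92-\frac43\ln2\le\frac56\ln2$. It is false, because $(9/2)^6>2^{13}$. We do not know the optimal factor in a given dimension larger than one.

\appendix

\section{Proofs for Section~\ref{sec:main}}

Adding a constant to $a$ changes neither $M_Y$ nor $M_{S_w}$. We assume $\sum_ja_j=0$ unless stated otherwise, and we set $X_i=a_{\pi(i)}$. Norms are Euclidean.

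\subsection{Three inequalities for tilted permutations}

Fix $b\in\R^N$. Let $\E_b$ be the expectation under which $\pi$ has probability proportional to $e^{\langle b,X\rangle}$. A \emph{block} is a maximal set of indices on which $b$ is constant. The law of $X$ is invariant under permutations within blocks.

For $i\in B$ and $j\in B'$ in distinct blocks, put $d=b_i-b_j$, $D=X_i-X_j$, and
\[
s_{BB'}=\frac{\E_b[D]}{d},\qquad g_{BB'}=\frac{\frac12\E_b[D^2]-s_{BB'}}{d^2}.
\]
These quantities are symmetric in $B$ and $B'$, and are also written $s_{ij}$ and $g_{ij}$. For $i\ne i'$ in the same block $B$, put
\[
v_B=\tfrac12\E_b[(X_i-X_{i'})^2],\qquad H_B(t)=\frac{\E_b[e^{t(X_{i'}-X_i)}]-1}{t^2}.
\]
Since $X_{i'}-X_i$ is symmetric, $H_B(t)$ is a non-decreasing function of $|t|$, and $H_B\ge v_B$. For a block with one element we set $v_B=H_B=1$.

\begin{lemma}[Pairs with distinct weights]\label{lem:cosh}
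Let $d=b_i-b_j\neq0$, $t\in\R$ and $u=t(t-d)$. Then
\[
\E_b[e^{t(X_j-X_i)}]\ge1+s_{ij}u+g_{ij}\max(u,0)^2 .
\]
\end{lemma}

\begin{proof}
The law of $D$ is $e^{dx/2}\nu(\mathrm dx)$ for a symmetric positive measure $\nu$. Hence $\E_b[e^{-tD}]=\phi(t(t-d))$, where
\[
\phi(u)=\int\cosh\big(x\sqrt{u+d^2/4}\big)\,\nu(\mathrm dx),\qquad u\ge-d^2/4 .
\]
This is a power series in $u+d^2/4$ with non-negative coefficients, so all its derivatives are non-negative. Differentiating twice at $t=0$ gives $\phi(0)=1$, $\phi'(0)=s_{ij}$ and $\phi''(0)=2g_{ij}$. The bound follows from convexity when $u\le0$, and from Taylor's formula when $u\ge0$.
\end{proof}

\begin{lemma}[Second moments]\label{lem:second}
Let $B,B'$ be two blocks whose values differ by $d$. Let $k$ be the size of either one, and $\gamma_k=\frac{k}{3(k+1)}$.
\begin{enumerate}
\item[(i)] We have $g_{BB'}\ge\gamma_k\,s_{BB'}^2$.
\item[(ii)] If both blocks have at least two elements, then $v_B+v_{B'}\ge2s_{BB'}-(1+7/k)\,g_{BB'}d^2$.
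\end{enumerate}
\end{lemma}

\begin{proof}
Say $|B'|=k$. Take $i\in B$ and $j\in J\subset B'$, with $|J|=n$. Condition on the set $\pi(J\cup\{i\})$, and let $x_0,\dots,x_n$ be the corresponding entries of $a$. Then $X_i$ takes the entry $x_p$ with probability $q_p\propto e^{dx_p}$, where $d=b_i-b_j$, and $X_j$ is uniform among the other entries. Let $\mathcal A$, $\mathcal L$, $\mathcal G$ be the values of
\[
\frac1{n+1}\sum_{p<r}(x_p-x_r)^2z_{pr}
\]
when $z_{pr}$ is the arithmetic, logarithmic or geometric mean of $q_p$ and $q_r$. Let $V_q$ and $V_0$ be the variances of $x$ under $q$ and under the uniform law, and $\Delta$ the difference of the two means. Then
\[
\Delta=d\mathcal L,\qquad\mathcal A=\tfrac12(V_q+V_0+\Delta^2),\qquad\mathcal G\le\sqrt{V_qV_0}\le\mathcal A-\tfrac12\Delta^2,
\]
by the Cauchy--Schwarz inequality for the bound on $\mathcal G$. Since $\sinh z/z\le(\cosh z+2)/3$, we get $\mathcal L\le(\mathcal A+2\mathcal G)/3\le\mathcal A-\Delta^2/3$. The conditional expectations of $D$ and $D^2/2$ are $\frac{n+1}n\Delta$ and $\frac{n+1}n\mathcal A$. Writing $\widehat D$ for the first, we have $\gamma_n\widehat D^2\le\frac{n+1}n\mathcal A-\widehat D/d$, and therefore
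\begin{equation}\label{eq:cond}
\gamma_n\,\E_b[\widehat D^{\,2}]\le g_{BB'}d^2 .
\end{equation}
Taking $J=B'$ and using Jensen's inequality gives (i).

For (ii), take $i\ne i'$ in $B$. Split $B'$ into $J\ni j$ and $J'\ni j'$, of sizes $n=\lfloor k/2\rfloor$ and $n'=\lceil k/2\rceil$. Given the sets $\pi(J\cup\{i\})$ and $\pi(J'\cup\{i'\})$, the variables $D$ and $D'=X_{i'}-X_{j'}$ are independent, with the conditional laws described above. By \eqref{eq:cond} and Cauchy--Schwarz,
\[
\E_b[DD']\le(\gamma_n\gamma_{n'})^{-1/2}g_{BB'}d^2\le(3+7/k)\,g_{BB'}d^2 .
\]
Indeed, $(\gamma_n\gamma_{n'})^{-1/2}$ equals $3+6/k$ for even $k$. For odd $k\geq 3$ it equals $3\sqrt{(k+3)/(k-1)}$, and the bound reduces to $6k^2+7k\ge49$. Finally, $X_i-X_{i'}$ and $X_j-X_{j'}$ are uncorrelated, by exchanging $i$ and $i'$. Thus
\[
v_B+v_{B'}=\tfrac12\E_b[(D-D')^2]=2s_{BB'}+2g_{BB'}d^2-\E_b[DD'].\qedhere
\]
\end{proof}

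\begin{lemma}[Pairs with equal weights]\label{lem:tie}
Let $T,B$ be blocks with $|T|\ge2$ and $|B|=K\ge2$, and let $d$ be the value of $b$ on $T$ minus its value on $B$. Then
\[
s_{TB}^2\le H_T(d)\Big(v_B+\frac{\|a\|^2}{K(K-1)}\,d^2H_T(d)\Big).
\]
\end{lemma}

\begin{proof}
Take $i\ne i'$ in $T$ and $j\ne j'$ in $B$, and put $C=\cosh(d(X_i-X_{i'}))-1$, so that $\E_b[C]=d^2H_T(d)$. Let $\E'$ be the conditional expectation given the set $\pi(B\cup\{i,i'\})$, with corresponding entries $x_1,\dots,x_{K+2}$. Put $f_p=e^{dx_p}$ and $\Omega=\sum_{p\ne r}f_pf_r$. The pair $(X_i,X_{i'})$ takes the entries $(x_p,x_r)$ with probability $f_pf_r/\Omega$. Let $A_{pr}$ be the mean of $f$ over the $K$ indices other than $p,r$. Then $(X_i,X_j)$ takes these entries with probability $f_pA_{pr}/\Omega$. Hence
\[
\E'[X_i-X_j]=\frac1\Omega\sum_{p<r}(f_p-f_r)(x_p-x_r)A_{pr},\qquad\E'[C]=\frac1\Omega\sum_{p<r}(f_p-f_r)^2 .
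\]
Moreover, $A_{pr}^2$ is the average of $f_lf_{l'}+\frac1{2K}(f_l-f_{l'})^2$ over the pairs $l\ne l'$ outside $\{p,r\}$. Therefore
\[
\frac1\Omega\sum_{p<r}(x_p-x_r)^2A_{pr}^2=\E'\big[\tfrac12(X_j-X_{j'})^2(1+C/K)\big].
\]
By Cauchy--Schwarz, $d^2s_{TB}^2\le\E_b[C]\;\E_b[\frac12(X_j-X_{j'})^2(1+C/K)]$. It remains to note that the average of $\frac12(X_j-X_{j'})^2$ over $j\ne j'$ in $B$ is always at most $\|a\|^2/(K-1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduction}}

\paragraph{Tangency conditions.}
Let $F(b)=\ln\E[e^{\langle b,X\rangle}]=M_{S_b}(1)$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $F(b)=F(\Pi b)$. As $\Pi b\to0$, the ratio $2F(b)/Q(b)$ tends to $\Var[Y]\le\sigma^2_\Lambda(Y)$. So the supremum is attained, by compactness, at some $b\ne0$ with $\sum_ib_i=0$. Dividing $a$ and multiplying $b$ and $\Lambda$ by a common constant, we may assume that the supremum equals $(N-1)/N$. Then
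\begin{equation}\label{eq:hyp}
M_Y(t)<\frac{N-1}{2N}t^2\quad\text{for }0<|t|\le\ell(b),\qquad\qquad\|a\|^2<N-1,
\end{equation}
and $b$ maximizes $G(c)=F(c)-\frac12\|\Pi c\|^2$ over the cube $[\min b,\max b]^N$. Replacing $(a,b)$ by $(-a,-b)$ preserves all of this.

Let $T$ and $L$ be the blocks where $b$ is largest and smallest. Call the other blocks \emph{interior}. We must show that there is no interior block. Put $m=\E_b[X]$. The gradient of $G$ at $b$ is $m-b$. It has zero sum, vanishes on interior blocks and is non-negative on $T$. So
\begin{equation}\label{eq:kkt}
m=b+\mu\Big(\frac{\mathbf 1_T}{|T|}-\frac{\mathbf 1_L}{|L|}\Big)\quad\text{for some }\mu\ge0 .
\end{equation}
In particular, $s_{ij}\ge1$ for all pairs in distinct blocks. If $c$ is supported on an interior block $B$, the second-order condition gives $\Var_b\langle c,X\rangle\le\|\Pi c\|^2$. Writing $\bar X_B$ for the mean of $X$ over $B$, we obtain
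\begin{equation}\label{eq:hess}
v_B\le1,\qquad\Var_b[\bar X_B]\le\frac1{|B|}-\frac1N .
\end{equation}

Now fix $i$ with $b_i>0$. Let $t=\frac N{N-1}b_i$ and $c_j=t-b_i+b_j$, so that $\sum_{j\ne i}c_j=0$. The vector $b-t\mathbf e_i$ is obtained by replacing $b_i$ by the mean of the other entries. It lies in the cube, and $t\le\ell(b)$. The inequality $G(b-t\mathbf e_i)\le G(b)$ reads $\E_b[e^{-tX_i}]\le\exp(-\frac{N-1}{2N}t^2)$. With \eqref{eq:hyp} this gives
\[
\frac1N\sum_{j=1}^N\E_b[e^{t(X_j-X_i)}]=e^{M_Y(t)}\,\E_b[e^{-tX_i}]<1 .
\]
Let $B$ be the block of $i$, on which $c_j=t$. We apply Lemma~\ref{lem:cosh} with $u=tc_j$, subtract $t\sum_{j\ne i}c_j=0$ and divide by $t^2$. This yields the basic inequality
\begin{equation}\label{eq:move}
(|B|-1)\big(1-H_B(t)\big)>\frac1t\sum_{j\notin B}(s_{ij}-1)c_j+\sum_{j\notin B}g_{ij}\max(c_j,0)^2 .
\end{equation}

\paragraph{First step: an interior block has more than $N/2$ elements.}
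Suppose that $B$ is interior, with value $\beta$ and size $k\le N/2$. Let $i\in B$ and $\delta=\frac{k-1}k(1-v_B)\ge0$. By \eqref{eq:hess},
\[
\Var_b[X_i]=\frac{k-1}kv_B+\Var_b[\bar X_B]\le1-\delta-\frac1N .
\]
Since $\sum_j(X_i-X_j)^2=NX_i^2+\|a\|^2$, it follows from \eqref{eq:hyp} that
\[
\sum_j\E_b[(X_i-X_j)^2]<2(N-1)-N\delta+N\beta^2 .
\]
For $j\notin B$, Lemma~\ref{lem:second}(i) gives $\E_b[(X_i-X_j)^2]\ge2+2\gamma_k(m_i-m_j)^2$. So the same sum is at least $2(N-1)-2k\delta+2\gamma_k(N\beta^2+\|m\|^2)$. As $1-2\gamma_k=\gamma_k(k+3)/k$, we get
\begin{equation}\label{eq:row}
(N-2k)\,k\delta<\gamma_k\big[(k+3)N\beta^2-2k\|m\|^2\big].
\end{equation}
Thus $\beta\ne0$, and we may assume $\beta>0$. Put
\[
t=\frac{N\beta}{N-1},\quad d=\max b-\beta,\quad k'=|T|,\quad g=g_{BT}\ge\gamma_k,\quad r=\frac dt,\quad\nu=\frac{\mu}{gdt^2},\quad\kappa=1+\frac7k .
\]

We first apply \eqref{eq:move} to $i\in B$. By \eqref{eq:kkt}, the first term on its right-hand side equals $\mu/d+\mu/(\beta-\min b)$. Keeping only $j\in T$ in the second term gives
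\begin{equation}\label{eq:inner}
k\delta>gt^2\big[k'(1+r)^2+\nu\big].
\end{equation}
In particular $\delta>0$, so $k\ge2$.

We next apply \eqref{eq:move} to $i\in T$, with $t'=\frac N{N-1}\max b\ge t+d$. For $j\notin T$, write $d_j=b_i-b_j$ and $c_j=t'-d_j$. Then
\[
s_{ij}-1=\frac{\mu}{k'd_j}+\frac{\mu\mathbf 1_L(j)}{|L|d_j},\qquad\frac{c_j}{d_j}=\frac{c_j}{t'}+\frac{c_j^2}{t'd_j}\ge-1,\qquad\sum_{j\notin T}c_j=-(k'-1)t' .
\]
Keeping only $j\in B$ in the non-negative quadratic terms, we obtain
\[
(k'-1)(1-v_T)>gkt^2+\frac{\mu}{t'}\Big[\frac{k(t'-d)^2}{k't'd}-\frac{k'-1}{k'}-1\Big].
\]
If $k'\ge2$, Lemma~\ref{lem:second}(ii) and $v_B\le1$ give $1-v_T\le\kappa gd^2-2\mu/(k'd)$. So for every $k'\ge1$, with $z=d/t'\in(0,1)$,
\[
\kappa(k'-1)r^2>k+\frac\nu{k'}\big[2(k'-1)(1-z)+k(1-z)^2-z\big].
\]
The bracket is at least $-1$. It is non-negative when $r\le1$, because then $z\le1/2$. Hence
\begin{equation}\label{eq:outer}
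\kappa(k'-1)r^2+\frac\nu{k'}\mathbf 1_{r>1}>k .
\end{equation}

We claim that $k'(1+r)^2\ge3$. This is clear if $k'\ge3$ or $r>1$. Otherwise \eqref{eq:outer} forces $k'=2$ and $r^2>k^2/(k+7)\ge4/9$, which proves the claim. Since $\beta\le t$, it follows that $\|m\|^2\ge k\beta^2+k'(\beta+d)^2\ge(k+3)\beta^2$. Then \eqref{eq:row} shows that $k<N/2$ and $k\delta<\gamma_k(k+3)\beta^2\le g(k+3)t^2$. With \eqref{eq:inner},
\begin{equation}\label{eq:final}
k'(1+r)^2+\nu<k+3 .
\end{equation}

If $k'=1$, then \eqref{eq:outer} gives $r>1$ and $\nu>k$, which contradicts \eqref{eq:final}. If $k'\ge2$, put $\rho=k/\sqrt{k+7}$ and $r_*=\rho/\sqrt{k'-1}$. By \eqref{eq:outer}, the left-hand side of \eqref{eq:final} is at least
\[
f(r)=k'(1+r)^2+k'\max\big(k-\kappa(k'-1)r^2,0\big).
\]
This function is concave on $[0,r_*]$ and increasing on $[r_*,\infty)$. We have $f(0)\ge2(k+1)\ge k+3$. Since $k'\ge2\sqrt{k'-1}$ and $\rho\ge3k/(k+7)$, we also have
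\[
f(r_*)\ge2+4\rho+\rho^2\ge k+2+\frac{5k}{k+7}\ge k+3 .
\]
So $f\ge k+3$ on $[0,\infty)$, which again contradicts \eqref{eq:final}.

\paragraph{Second step: there is no interior block.}
By the first step, only one case remains: three blocks $T,B,L$ of sizes $k,K,l$, with $K>k+l$. Let $d>0$ be the gap between the values on $T$ and $B$, and $d'>0$ the gap between $B$ and $L$. We may assume $kd\le ld'$. By \eqref{eq:kkt},
\[
s:=s_{TB}=1+\frac\mu{kd}\ge1+\frac{\mu}{ld'}=s_{BL}.
\]
As $s_{TL}$ is an average of these two numbers, $s_{TL}\le s$.

Apply \eqref{eq:move} to $i\in T$. Here $t=d+\frac{ld'-(k-1)d}{N-1}\in[d,d+d']$, so $c_j\le0$ on $L$. The right-hand side of \eqref{eq:move} is therefore at least $\frac{s-1}t\sum_{j\notin T}c_j=-(k-1)(s-1)$. Hence $k\ge2$ and $H_T(d)\le H_T(t)<s$. Lemma~\ref{lem:tie}, \eqref{eq:hyp} and $s\ge1$ now give
\begin{equation}\label{eq:upper}
K(K-1)(1-v_B)<(N-1)\,sd^2 .
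\end{equation}

We prove the opposite inequality. We have $\sum_{i<j}(X_i-X_j)^2=N\|a\|^2<N(N-1)$. Taking expectations and using $s_{ij}\ge1$,
\begin{align*}
K(K-1)(1-v_B)>{}&k\big[2Kg_{TB}d^2-(k-1)(1-v_T)\big]+l\big[2Kg_{BL}d'^2-(l-1)(1-v_L)\big]\\
&+2kl\,g_{TL}(d+d')^2 .
\end{align*}
Lemma~\ref{lem:second}(ii) and $v_B\le1$ give $1-v_T\le(1+7/K)g_{TB}d^2$, and similarly for $L$. Also $k,l\le K-2$ and $(1+7/K)(K-3)\le2K$. So the second bracket is non-negative. By Lemma~\ref{lem:second}(i), $g_{TB}\ge\gamma_Ks$ and
\[
l\,g_{TL}(d+d')^2\ge\tfrac29\,l\,(sd+d')^2\ge\tfrac29\,sd\,(ld+2ld')\ge\tfrac29(l+2k)\,sd^2 .
\]
Therefore
\[
\frac{K(K-1)(1-v_B)}{sd^2}>R:=k\,\frac{2K^2-(K+7)(k-1)}{3(K+1)}+\frac{4k}9(l+2k).
\]
If $k=2$, then $K\ge4$ and $R-(N-1)=\frac{3K-l+5}9-\frac8{3(K+1)}>0$. If $k\ge3$, then $K\ge5$ and $2K^2-(K+7)(K-3)\ge(K+1)(K-5)$. Thus $R\ge K-5+\frac43(l+2k)\ge K+k+l=N$. In both cases this contradicts \eqref{eq:upper}. \qed

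\subsection{Proof of Proposition~\ref{prop:two}}

The centered sum of $n$ draws has the law of minus the centered sum of $N-n$ draws, and $n=1$ gives equality. So we assume $2\le n\le N/2$, whence $0\le y<1$. Put $n'=N-n$ and $C=nn'/(N-1)$.

\paragraph{Reduction to populations with two values.}
We vary three entries at a time, in the spirit of \citet{H56}. By scaling, take $\lambda=1$. Maximize $\E[e^S]$ over the compact set of centered populations with a given value of $\sum_je^{ya_j}$, or of $\sum_ja_j^2$ if $y=0$. The right-hand side of the proposition is constant on this set. We show that a maximizer has at most two distinct values.

Suppose that $a_1<a_2<a_3$, and vary only these entries, along the curve defined by the two constraints. Up to a factor, $\E[e^S]$ is the elementary symmetric polynomial of degree $n$ in the $e^{a_j}$. Since $a_1+a_2+a_3$ is fixed, it has the form $c_0+\sum_{i\le3}(c_1e^{a_i}+c_2e^{-a_i})$ with $c_1,c_2>0$.

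For $P(z)=(z-z_1)(z-z_2)(z-z_3)$ and $\varphi$ analytic near $[z_1,z_3]$, the Hermite--Genocchi formula for divided differences reads
\[
\frac1{2\pi\mathrm i}\oint\frac{\varphi(z)}{P(z)^r}\,\mathrm dz=\frac{\E[\varphi^{(3r-1)}(W_r)]}{(3r-1)!},\qquad W_r=\sum_{i\le3}\theta_iz_i,\quad\theta\sim\mathrm{Dirichlet}(r,r,r).
\]
If $y=0$, take $z_i=a_i$ and parametrize the curve by the constant coefficient of $P$. With $\varphi(z)=c_1e^z+c_2e^{-z}$, the second derivative of $\sum_i\varphi(z_i)$ is $\frac1{2\pi\mathrm i}\oint\varphi'/P^2>0$. This excludes a maximum.

If $y>0$, take $z_i=e^{ya_i}$ and $\nu=1/y>1$. Parametrize the curve by the coefficient of $z$ in $P$. For $f_\rho=\sum_iz_i^\rho$ we get
\[
f_\rho'=-\frac\rho{2\pi\mathrm i}\oint\frac{z^\rho}{P}=-\rho\binom\rho2\E[W_1^{\rho-2}],\qquad f_\rho''=\frac\rho{2\pi\mathrm i}\oint\frac{z^{\rho+1}}{P^2}=\rho\binom{\rho+1}5\E[W_2^{\rho-4}].
\]
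In particular $f'_{-\nu}>0$. At a critical point of $c_1f_\nu+c_2f_{-\nu}$, the second derivative thus has the sign of $f_{-\nu}''/f_{-\nu}'-f_\nu''/f_\nu'$, which is that of
\begin{equation}\label{eq:sign}
(\nu-1)(\nu+2)(\nu+3)\frac{\E[W_2^{-\nu-4}]}{\E[W_1^{-\nu-2}]}+(\nu+1)(\nu-2)(\nu-3)\frac{\E[W_2^{\nu-4}]}{\E[W_1^{\nu-2}]}.
\end{equation}
This is clearly positive unless $2<\nu<3$. In that range, the first polynomial factor exceeds $20$ and the second exceeds $-1$. Let $\widetilde W_r=\sum_i\theta_i/z_i\le1/z_1$, whose mean does not depend on $r$. The substitution $\theta_i\mapsto\theta_iz_i/W_r$ gives $\E[W_r^{-\alpha}]=(z_1z_2z_3)^{-r}\E[\widetilde W_r^{\alpha-3r}]$. So the first quotient in \eqref{eq:sign} is
\[
\frac{\E[\widetilde W_2^{\nu-2}]}{z_1z_2z_3\,\E[\widetilde W_1^{\nu-1}]}\ge\frac{z_1^{3-\nu}\,\E[\widetilde W_2]}{z_1z_2z_3\;z_1^{2-\nu}\,\E[\widetilde W_1]}=\frac1{z_2z_3}.
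\]
Next, $W_2^2\ge4\theta_2\theta_3z_2z_3$, and $\E[1/(\theta_2\theta_3)]=20$ for $r=2$. Hence $\E[W_2^{\nu-4}]\le5z_3^{\nu-2}/(z_2z_3)$, while $\E[W_1^{\nu-2}]\ge z_3^{\nu-3}\E[W_1]\ge z_3^{\nu-2}/3$. The second quotient is thus at most $15/(z_2z_3)$. So \eqref{eq:sign} is positive, which again excludes a maximum.

\paragraph{A correlation inequality.}
After an affine change, the population consists of $Np$ ones and $N(1-p)$ zeros, and $\lambda$ is arbitrary. Let $\E_\lambda$ be the expectation tilted by $e^{\lambda S}$. Let $D=X_1-X_N$ and $D'=X_2-X_{N-1}$. We claim that
\begin{equation}\label{eq:turan}
\E_\lambda[DD']\le\frac{N-1}{N-2}\,\E_\lambda[D]^2 .
\end{equation}
The set of positions of the ones has probability proportional to the product of its weights $z_i$, where $z_i=e^{\lambda/2}$ for $i\le n$ and $z_i=e^{-\lambda/2}$ otherwise. Let $E_r$ be the elementary symmetric polynomials of $z_3,\dots,z_{N-2}$, with $E_r=0$ for $r\notin[0,N-4]$. Put $j=Np-2$, $c=\cosh(\lambda/2)$, and
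\[
Z=E_{j+2}+4cE_{j+1}+(2+4c^2)E_j+4cE_{j-1}+E_{j-2},\qquad W=E_{j+1}+2cE_j+E_{j-1}.
\]
Then $\E_\lambda[D]=2\sinh(\lambda/2)W/Z$ and $\E_\lambda[DD']=4\sinh^2(\lambda/2)E_j/Z$. We must show that $E_jZ-W^2\le W^2/(N-2)$, and we may assume $E_j>0$. By Newton's inequalities, $E_jE_{j\pm2}\le E_{j\pm1}^2$, so
\[
E_jZ-W^2\le2(E_j^2-E_{j-1}E_{j+1}).
\]
Let $\alpha_i(r)$ be the probability that $i$ belongs to a random $r$-subset of $\{3,\dots,N-2\}$, weighted as above. It is non-decreasing in $r$, by Newton's inequalities for the variables other than $z_i$. Moreover, $\sum_i\alpha_i(r)=r$ and $\sum_iz_i(1-\alpha_i(r))=(r+1)E_{r+1}/E_r$. Subtracting the cases $r=j-1$ and $r=j$, and using $z_i\le2c$, we get
\[
jE_j^2-(j+1)E_{j-1}E_{j+1}\le2cE_jE_{j-1}.
\]
This also holds for $j=0$. Add the same inequality for the variables $1/z_i$ and the index $N-4-j$. We obtain
\[
(N-2)(E_j^2-E_{j-1}E_{j+1})\le2E_j^2+2cE_j(E_{j-1}+E_{j+1})\le W^2/2,
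\]
which proves \eqref{eq:turan}.

\paragraph{A differential inequality.}
Put $\zeta=S-np$. Given $S$, the ones are placed uniformly inside and outside the sample. A direct computation gives
\[
\E_\lambda[D\mid S]=\frac{N\zeta}{nn'},\qquad\E_\lambda[DD'\mid S]=\frac{(N-1)(N-2)}{nn'(n-1)(n'-1)}\big[\zeta^2-y(1-2p)\zeta-Cp(1-p)\big].
\]
We have $\E_\lambda[\zeta]=M_S'$, $\E_\lambda[\zeta^2]=M_S''+M_S'^2$, and $\frac{N^2(n-1)(n'-1)}{nn'(N-2)^2}=1-y^2/C$. So \eqref{eq:turan} becomes
\[
M_S''\le\Phi(M_S'),\qquad\Phi(x)=Cp(1-p)+y(1-2p)x-y^2x^2/C .
\]
The Bernoulli variable $Y$ satisfies $M_Y''=(p+M_Y')(1-p-M_Y')$. Hence $U(\lambda)=CM_Y(y\lambda)/y^2$ satisfies $U''=\Phi(U')$, also when $y=0$. The function $f=M_S'-U'$ vanishes at $0$ and satisfies $f'\le\chi f$ for a continuous function $\chi$. Thus $f(\lambda)\exp(-\int_0^\lambda\chi)$ is non-increasing, so $f\le0$ on $\R_+$ and $f\ge0$ on $\R_-$. Integrating from $0$ gives $M_S\le U$. \qed

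\subsection{Proof of Theorem~\ref{thm:main}}

If $w$ has one non-zero entry $c$, then $S_w$ has the law of $cY$, with $Q(w)=c^2$ and $\ell(w)=|c|$. This gives the equality case. It also settles $N=2$, after adding a constant to $w$.

Let $N\ge3$ and $\Lambda<\infty$. If $b$ takes two values and $\ell(b)\le\Lambda$, then $2M_{S_b}(1)\le Q(b)\sigma^2_\Lambda(Y)$ by Proposition~\ref{prop:two}, since $|y|\le1$. By Proposition~\ref{prop:reduction}, this inequality then holds for every $b$ with $\ell(b)\le\Lambda$. Taking $b=\lambda w$ gives
\begin{equation}\label{eq:pointwise}
M_{S_w}(\lambda)\le\frac{\lambda^2}2\,Q(w)\,\sigma^2_{\ell(w)|\lambda|}(Y)\qquad\text{for all }\lambda\ne0 .
\end{equation}
The theorem follows, including for $\Lambda=\infty$, because the profile is non-decreasing. \qed

\section{Proofs for Section~\ref{sec:conc}}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The assumptions give $\sigma^2_\Lambda(Y)\le2\psi(\Lambda)/\Lambda^2$ for every finite $\Lambda$. Insert this in \eqref{eq:pointwise}.
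\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BB}]
Expanding the exponential shows that Theorem~\ref{thm:transfer} applies with
\[
\psi(\lambda)=\Var[Y]\,\frac{e^{c\lambda}-1-c\lambda}{c^2}\quad\text{in (i)},\qquad\psi(\lambda)=\frac{\Var[Y]\,\lambda^2}{2\max(1-c\lambda,0)}\quad\text{in (ii)}.
\]
By \eqref{eq:var}, $n_w\psi(\ell\lambda)$ is the same function with $(\Var[Y],c)$ replaced by $(v,c\ell)$. The tail bounds are the corresponding Chernoff bounds \citep[Sections 2.4, 2.7 and 2.8]{BLM}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exch}]
Given its unordered values, $\xi$ is a uniformly permuted population $a\in[-1,1]^N$, and $S=S_w-\E S_w$. The conditional moment-generating function of $S$ is convex in $a$, so it is largest at a vertex of the cube. At a vertex, \eqref{eq:KS} gives $\sopt(Y)\le4\,\mathrm{KS}(\lfloor N/2\rfloor/N)=\theta_N$, since $\mathrm{KS}$ is symmetric about $\frac12$ and increases on $(0,\frac12]$. Theorem~\ref{thm:main} gives the bound in (i). It is attained by $w=\mathbf e_1$ and a population with $\lfloor N/2\rfloor$ entries equal to $1$ and the others equal to $-1$.

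For (ii), we have $|Y-\E Y|\le2$. So the second function $\psi$ above is admissible with $c=2/3$. Apply Theorem~\ref{thm:transfer} conditionally and take expectations.
\end{proof}

\section{Proofs for Section~\ref{sec:opt}}

Theorem~\ref{thm:opt} is the case $\Lambda=\infty$ of Theorem~\ref{thm:main}, together with \eqref{eq:var}. Corollary~\ref{cor:examples} then follows from three results of \citet[Theorems 3.1, 3.2 and 4.1]{AMA}:
\begin{itemize}
\item the symmetric 3-mass law is strictly sub-Gaussian if and only if $p_1\ge\frac16$;
\item the asymmetric one has $\sopt=2(p_2-p_1)/\ln(p_2/p_1)$ when $p_3\le4\sqrt{p_1p_2}$;
\item the uniform law on $\{1,\dots,N\}$ is strictly sub-Gaussian.
\end{itemize}
Finally, Spearman's $\rho$ is an affine function of $\sum_ii\,\pi(i)$ with mean $0$ and variance $1/(N-1)$, and the Chernoff bound gives its tail. \qed

\end{document}
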